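# Targeted Marketing with Many Markets: Sharp Regret and the Exponent 9/13

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm posts one price in $n$ markets, chooses a marketing expenditure for each, and observes only the resulting demands. For monotonic demands chosen by an oblivious adversary, Huh, Vitercik and Kandasamy placed the minimax regret between $(nT)^{3/4}$ and $nT^{3/4}\log T$ and left the gap open. We show that neither bound is tight in general. Up to factors polylogarithmic in $T$ alone, the minimax regret is
$$nT^{3/4}\big/(\log n)^{3/16}\qquad\text{for }2\le n\le \exp(cT^{4/29}).$$
For very large $n$ the exponent of $T$ itself changes. If the realized demand curves are monotonic in expenditure, the minimax regret is $\widetilde\Theta(nT^{9/13})$ for all $n\ge\exp(T^{2/3})$. The markets need not resemble one another in any way. Our algorithm learns how profitable a price would be under optimal marketing before it has learned that marketing. Against an adaptive adversary, the regret is $\Omega(nT^{3/4})$ for every $n$.

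## 1 Introduction

A firm that advertises differently in different markets must usually charge the same price in all of them. Huh, Vitercik and Kandasamy [HVK24] model this as a bandit problem. In each of $T$ rounds, the firm picks a price $p_t$ and expenditures $c_{t,1},\dots,c_{t,n}$. It observes demands $d_{t,i}$ and earns $\sum_i(p_td_{t,i}-c_{t,i})$. Expected demand rises with expenditure and falls with price, and is otherwise arbitrary.

Their central question is how the common price affects the difficulty of learning. They show that it does no harm: the regret per market is $\widetilde O(T^{3/4})$, as it would be if each market were priced separately. Their lower bound leaves room for it to help by a factor as large as $n^{1/4}$.

It is not clear that it should help at all. The value of a price depends on the best expenditure in each market, and one market says nothing about the best expenditure in another. We show that it does help, and we determine by how much.

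### 1.1 Our contributions

Throughout, $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log T$ and **never** any dependence on $n$.

1. In exactly the model of [HVK24], we give an algorithm with regret $\widetilde O\big(nT^{3/4}/\log^{3/16}n+nT^{21/29}\big)$. We prove a matching lower bound for $n\le\exp(cT^{4/29})$. This closes their $n^{1/4}$ gap throughout that range.
2. For monotonic realized curves, which include deterministic adversarial demands, we determine the large-market limit. The regret per market is $\widetilde\Theta(T^{9/13})$. This lies strictly between the rate $T^{2/3}$ for pricing alone and the rate $T^{3/4}$ for one market with marketing.
3. We show that the gain disappears if prices are personalized or the adversary is adaptive.

| Setting | Minimax regret | Reference |
|---|---|---|
| Monotonic demands | $\Omega((nT)^{3/4})$ and $\widetilde O(nT^{3/4})$ | [HVK24] |
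| Monotonic demands, $2\le n\le e^{cT^{4/29}}$ | $\widetilde\Theta(nT^{3/4}/\log^{3/16}n)$ | Theorems 1, 2 |
| Monotonic demands, larger $n$ | $\Omega(nT^{9/13})$ and $\widetilde O(nT^{21/29})$ | Theorems 1, 4 |
| Monotonic curves, $n\ge e^{T^{2/3}}$ | $\widetilde\Theta(nT^{9/13})$ | Theorems 3, 4 |
| Adaptive adversary, all $n$ | $\Omega(nT^{3/4})$ | Theorem 5 |

These are information-theoretic results. A polynomial gain over $T^{3/4}$ takes a number of markets exponential in a power of $T$, and Theorem 2 shows that this is unavoidable.

**Key challenges and insights.** Suppose we use $K$ prices, and that $N$ rounds suffice to estimate the value of one price to within $1/K$. During these $KN$ rounds the firm is still learning its expenditures, which costs $(KN)^{3/4}$ per market. Discretization costs $T/K$. Finding the best expenditure at a price takes $N=K^3$ rounds, and balancing the two costs then gives $T^{3/4}$. We show that estimating the value of the price takes only $N\approx K^3/\log n$ rounds, and $N\approx K^2$ in the limit. These give the exponents $3/16$ and $9/13$.

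**Algorithm and regret upper bound proof overview.** Achieving this balance against an adversary takes three ingredients.

1. A small panel of markets runs randomized *probes*. A probe is a very noisy but nearly unbiased estimate of a market's optimal cumulative profit.
2. Prices that fall far behind are dropped for good. If the best price is dropped, the firm already has enough of a lead to finish with a coarse algorithm.
3. Accurate expenditures are learned only for a small, changing pool of prices.

**Regret lower bound proof overview.** Half of the markets hide the best price, so that every price must be tried many times. The other half hide their own best expenditures, which makes those trials costly.

### 1.2 Related work

**Pricing and marketing.** The $T^{2/3}$ rate for pricing is due to Kleinberg and Leighton [KL03]. The model and the previous bounds are from [HVK24]. We know of no published improvement on them.

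**Estimating an optimal value.** An optimal value can be easier to estimate than an optimal policy is to learn [KVB20, LKPMB23, M26]. Polynomial approximation and moment matching are the standard tools for such nonsmooth functionals [LNS99, CL11]. Meisami [M26] combines them with a hybrid argument against adaptive sampling, as we also do. These works concern stochastic estimation, whereas we need regret bounds for adversarial sequences. Our probe is inspired by degree–weight trade-offs for the OR function [BW17, HV19] and by unseen-species estimators [OSW16].

**Online learning.** Our basic learner combines semi-bandit mirror descent [ABL14], tracking [HW01], action-dependent learning rates [BDHN17] and implicit exploration [N15]. Spending negative regret on a fallback algorithm is an idea of Auer and Chiang [AC16]. Small pools of experts appear in [PZ23, AFKKST26]. The latter paper also samples its pool from exponential weights and bounds the weight of the experts that beat the sample. Our pool needs its own analysis because every restart of a price has a cost. To handle correlated noise, we use the conditioning argument of [RT12, BH13].

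## 2 Problem setting

**Notation.** Logarithms are natural, and $\ell:=\lceil4\log T\rceil$. The letter $C$, and the letter $c$ when it is not an expenditure, denote positive absolute constants. We assume that $T$ exceeds an absolute constant.

**Problem setting.** An oblivious adversary fixes maps $D_1,\dots,D_T$ from $[0,1]^{n+1}$ to distributions on $[0,1]^n$. In round $t$, the firm chooses $(c_t,p_t)$ and observes $d_t\sim D_t(c_t,p_t)$. The mean of $d_{t,i}$ is a function $\bar d_{t,i}(c_{t,i},p_t)$. The joint law is otherwise arbitrary and may depend on the whole action. We refer to expenditures as *costs*.

**Regret.** The regret is
$$R_T:=\sup_{c,p}\sum_{t,i}\big(p\,\bar d_{t,i}(c_i,p)-c_i\big)-\mathbb E\sum_{t,i}(p_td_{t,i}-c_{t,i}).$$

**Assumptions.** The first assumption is that of [HVK24].

**Assumption 1 (Monotonic demands).** Each $\bar d_{t,i}(c,p)$ is non-decreasing in $c$ and non-increasing in $p$.

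**Assumption 2 (Monotonic curves).** Assumption 1 holds. Moreover, $D_t$ draws random functions $\mathbf d_{t,1},\dots,\mathbf d_{t,n}$ independently of the action, each non-decreasing in $c$, and returns $d_{t,i}=\mathbf d_{t,i}(c_{t,i},p_t)$. The functions may be arbitrarily dependent across markets.

Assumption 2 also covers noise that is independent across markets. In that case the firm can round each demand randomly to a bit, which has the law of $\mathbb 1[U_{t,i}\le\bar d_{t,i}(c,p)]$ for independent uniform variables $U_{t,i}$.

## 3 Targeted marketing with monotonic demands

### 3.1 Algorithm for monotonic demands

We work with the rewards $r_{t,i}(c,p):=\frac12(1+p\,\bar d_{t,i}(c,p)-c)\in[0,1]$, and define realized rewards in the same way. By Assumption 1,
$$r_{t,i}(c',p')\ge r_{t,i}(c,p)-\tfrac12(c'-c)-\tfrac12(p-p')\qquad(c'\ge c,\ p'\le p).\tag{1}$$

**Parameters.** The input is a power of two $m$ with $m^{13}\le T$. Let $k$ be the largest power of two with $mk^4\le T$, so that $k\ge m^3$. Put
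$$K:=mk,\qquad\Delta:=T/K,\qquad\Gamma:=T/k,\qquad\rho:=1/(4mK),\qquad N:=\lceil2\rho T\rceil.$$
Then $T^{1/4}/2\le K\le T^{4/13}$, and
$$K^{9/4}\le k^3\le\Delta=\Theta\big((T/m)^{3/4}\big),\qquad\rho T\ge K^3/(4m^4)\ge K^2/4.\tag{2}$$
Set $\alpha:=C_0\ell^3\Delta$ and $\beta:=m\alpha=C_0\ell^3\Gamma$ for a large constant $C_0$.

Let $\mathcal P_j:=\{0,1/j,\dots,1-1/j\}$ and $\mathcal C_j:=\{1/j,\dots,1\}$. These grids are *fine* for $j=K$ and *coarse* for $j=k$. The value of a fine price on a time interval $I$ is
$$V_I(p):=\frac1n\sum_i\max_{c\in\mathcal C_K}\sum_{t\in I}r_{t,i}(c,p),\qquad V_t:=V_{(0,t]}.$$
Note that $V_{(a,b]}\ge V_b-V_a$. We divide time into $K$ blocks of length at most $\Delta+1$ and call their ends *checkpoints*.

**Tracking learners.** A tracking learner has a set of *slots*. Slot $a$ has a cost grid $\mathcal C(a)$ and a scale $\lambda_a\in[1,T]$, with $\sum_a|\mathcal C(a)|\le T$. Before each round, every slot is assigned a distribution over prices. To act, the learner draws a slot, a price from that slot, and a cost from that slot's grid for each market.

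The learner lives between two stopping times. In each round of its life it is *trained* with a fixed probability $\pi$, meaning that it acts and receives the feedback. Let $\mu_t$ be the mean reward per market of its action distribution in round $t$, and let
$$U_I(a):=\frac1n\sum_i\max_{c\in\mathcal C(a)}\sum_{t\in I}\mathbb E_{p\sim a}\,r_{t,i}(c,p).$$

**Lemma 3.1.** There is a tracking learner for which the following holds with probability $1-O(T^{-3})$. For every interval $I$ of its life, every partition of $I$ into intervals $I_j$, and all slots $a_j$,
$$\sum_{t\in I}\mu_t\ge\sum_j\big(U_{I_j}(a_j)-C\ell\lambda_{a_j}\big)-\max_a\lambda_a-\frac{2|I|}{\pi}\sum_a\frac{|\mathcal C(a)|}{\lambda_a}-C\sqrt{\frac{T\ell}{\pi}}.$$
The term $\max_a\lambda_a$ can be omitted if $I$ starts with the learner's first round.

All omitted proofs are in Appendix A.

**Scouts.** The fine prices form $k$ consecutive *cells* of $m$ prices each. Each price is initially *alive*, and the alive prices in a cell will always form a prefix of it.

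A dyadic subinterval $J$ of a cell is *active* if it is a maximal one consisting of alive prices. A cell has at most one active interval of each length. Each $J$ is active during a single, possibly empty, time interval $I_J$. During $I_J$ it has a *scout*. This is a tracking learner with one slot, prices uniform on $J$, grid $\mathcal C_k$, scale $\Gamma$, and $\pi=\rho|J|$.

**Probes.** A *row* is a function $y:\mathcal C_K\to[0,1]$. It is *monotone* if $y(c)+c/2$ is non-decreasing and at most $1$. Under Assumption 2, the realized rewards of a market at a fixed price form a monotone row. The zero row is also monotone.

A *probe* draws costs $\gamma_1,\dots,\gamma_N$, possibly dependent, each uniform on $\mathcal C_K$. It receives bits $b_1,\dots,b_N$ and outputs a number $Z$ with $|Z|\le Z_*$, where $Z_*\ge1$. It is *valid* for a class of rows if
$$\Big|\mathbb EZ-\max_c\frac1N\sum_jy_j(c)\Big|\le C\ell^3/K$$
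whenever $y_1,\dots,y_N$ lie in the class and the bits are conditionally independent with means $y_j(\gamma_j)$.

**Lemma 3.2.** If $m^8\le K$, there is a probe valid for all rows with $Z_*=\exp(C\ell^3m^4)$.

Before round 1, draw a uniformly random *panel* of $n':=\lfloor n/K\rfloor$ markets. For each fine price $p$ and checkpoint $t$, draw a *group* of $\lceil TZ_*^2\rceil$ members independently and uniformly from the panel. Give each member its own probe. If a market is drawn twice, which will be very unlikely, resolve conflicts arbitrarily.

**The pool.** Let $H:=\log_2K$, and arrange the blocks as the leaves of a binary tree of time intervals. Let $\kappa:=12/H$ and
$$\theta_h:=6\alpha(1-\kappa)^{h-H}\qquad(0\le h\le H),$$
so that $\theta_0=O(\alpha)$. For a node $I=(a,b]$, put $X_I(p):=\widehat V_b(p)-\widehat V_a(p)$ if $p$ is alive throughout $I$, and $X_I(p):=-\infty$ otherwise. Here $\widehat V_0:=0$, and $\widehat V_t$ is the estimate computed in Algorithm 1.

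Each node has a distribution $w_I$ on $\mathcal P_K$, uniform at the root. If $I$ has depth $h$ and children $I_1,I_2$ in time order, then
$$w_{I_1}:=w_I,\qquad w_{I_2}(p)\propto w_I(p)\exp\big(X_{I_1}(p)/\theta_{h+1}\big).$$
Any distribution may be used if all weights vanish. When $I$ begins, draw a list $S_I$ of $s:=\lceil K^{1/4}\ell\rceil$ independent prices from $w_I$.

The *main learner* is a tracking learner with $\pi=1/2$ and two kinds of slots:

- One slot for each coarse price, with grid $\mathcal C_k$ and scale $\Gamma$.
- $s(H+1)$ slots holding the lists $S_I$ of the nodes that contain the current round, with grid $\mathcal C_K$ and scale $\Delta$.

From now on, $\mu_t$ refers to the main learner and $\mu_t^J$ to the scout of $J$. Let $M_t:=\sum_{\tau\le t}\mu_\tau$. Let $\widehat M_t$ be twice the total realized reward per market in the rounds up to $t$ in which the main learner is trained.

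> **Algorithm 1.** In each round, independently draw one of the following types.
>
> 1. *Main* (probability $1/2$). Train the main learner.
> 2. *Training at $p$* (probability $\rho$ for each alive $p$). Train the scout whose interval contains $p$, using the price $p$.
> 3. *Measurement at $p$* (probability $\rho$ for each alive $p$). Post $p$. Outside the panel, use the costs drawn by that scout. If this is the $j$-th measurement at $p$ and $j\le N$, each member of a group $(p,t)$ whose checkpoint has not passed plays its $\gamma_j$. It records a random bit $b_j$ whose mean is its realized reward. All other panel markets play independent uniform costs in $\mathcal C_K$. All other feedback is discarded.
> 4. *Idle* (otherwise). The main learner acts and the feedback is discarded.
>
> At each checkpoint $t$, do the following.
>
> 5. For each alive $p$, set the missing bits of group $(p,t)$ to zero. Let $\widehat V_t(p)$ be $N/\rho$ times the average output of its probes.
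> 6. For each alive $p$ with $\widehat V_t(p)<\widehat M_t-4\beta$, kill $p$ and all higher prices in its cell.

### 3.2 Regret upper bound for monotonic demands

**Theorem 1.** Under Assumption 1, for every $n\ge2$ there is an algorithm with
$$R_T=O\!\left(n\log^5T\cdot\Big(\frac{T^{3/4}}{\log^{3/16}n}+T^{21/29}\Big)\right).$$

We deduce this from a statement that we will use again in Section 4.

**Proposition 3.3.** Suppose that Assumption 1 holds and the probe is valid for all rows, or that Assumption 2 holds and it is valid for monotone rows. If $n\ge(TZ_*)^{20}$, then Algorithm 1 has regret $O(n\ell^4(T/m)^{3/4})$.

**Proof of Theorem 1.** Let $m$ be the largest power of two with $m^{29}\le T$ and $C\ell^3m^4\le\log n$, for a large $C$. Then $k\ge m^7$, so Lemma 3.2 and Proposition 3.3 apply and give the bound. If there is no such $m$, then $\log n=O(\ell^3)$, and the $O(nT^{3/4}\log T)$ algorithm of [HVK24] suffices. ∎

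**Proof of Proposition 3.3.**

**Step 1. [Preparation]** We first need the estimates to be accurate.

**Lemma 3.4.** Under the hypotheses of Proposition 3.3, with probability $1-O(1/T)$ every computed estimate satisfies $|\widehat V_t(p)-V_t(p)|\le C\ell^3\Delta$. The constant does not depend on $C_0$.

For $C_0$ large, the following hold together with probability $1-O(1/T)$.

- **(E1)** All estimates $\widehat V_t(p)$ and $\widehat M_t$ have error at most $\alpha$.
- **(E2)** $M_b-M_a\ge V_{(a,b]}(p)-\beta$ for all $a\le b$ and all fine $p$.
- **(E3)** $M_T\ge\sum_j\big(\max_{p\in S_{I_j}}V_{I_j}(p)-\alpha\big)-\alpha$ for every partition of $(0,T]$ into nodes $I_j$.
- **(E4)** $\sum_{t\in I_J}\mu_t^J\ge V_{I_J}(\max J)-\beta-2k|I_J|/(\rho|J|\Gamma)$ for every $J$.
- **(E5)** For every node $I$, the set $B_I:=\{p:V_I(p)>\max_{q\in S_I}V_I(q)\}$ has $w_I(B_I)\le K^{-1/4}$.

Indeed, (E1) follows from Lemma 3.4 and Azuma's inequality. Properties (E2)–(E4) follow from Lemma 3.1 and (1), because (2) gives
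$$T\Big(\frac{k^2}{\Gamma}+\frac{s(H+1)K}{\Delta}\Big)=k^3+s(H+1)K^2=O(\ell^2\Delta),\qquad\sqrt{T/\rho}\le2\Delta.$$
For (E5), note that $V_I$ is fixed in advance. Given $w_I$, the failure probability is therefore at most $(1-K^{-1/4})^s\le T^{-4}$.

Assume (E1)–(E5) in Steps 2–4, and let $p^\star$ maximize $V_T$ over $\mathcal P_K$.

**Step 2. [The cost of exploration]** A price that survives checkpoint $t$ has $V_t(p)\ge M_t-6\beta$. So a price alive throughout a block ending at $b$ has $V_b(p)\ge M_b-7\beta$. Also, $V_a(p)\le M_a+\beta$ by (E2). For $I_J=(a,b]$, this gives
$$V_{I_J}(\max J)\ge M_b-M_a-8\beta.$$
We have $\sum_J|J|=K\log_2(2m)$ and $\sum_J|I_J|\le kT\log_2(2m)$. Hence (E4) yields
$$\sum_J2\rho|J|\sum_{t\in I_J}(\mu_t-\mu_t^J)\le(18\rho K\beta+4k^3)\log_2(2m)=O(\ell\alpha).\tag{3}$$

**Step 3. [If the best price is killed]** Suppose $p^\star$ is killed at time $t$ because of a price $p\le p^\star$ in its cell. By (1) and (E1),
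$$V_t(p^\star)\le V_t(p)+\Gamma\le M_t-4\beta+2\alpha+\Gamma\le M_t-\beta.$$
By (E2), $M_T\ge M_t+V_{(t,T]}(p^\star)-\beta\ge V_T(p^\star)$.

**Step 4. [If the best price survives]** For a node $I$, let $W(I)$ be the maximum of $\sum_j(\max_{S_{I_j}}V_{I_j}-\alpha)$ over partitions of $I$ into nodes. Define
$$\Phi_\theta(I):=\theta\log\mathbb E_{p\sim w_I}e^{X_I(p)/\theta}.$$
This is finite, since $p^\star$ survives and always has positive weight. We claim that
$$W(I)\ge\Phi_{\theta_h}(I)-\theta_h\quad\text{for every node $I$ of depth }h.\tag{4}$$

By (E1), $X_I\le V_I+2\alpha$. At a leaf, $W(I)\ge-\alpha$ and $\Phi_{\theta_H}(I)\le3\alpha$, so (4) holds.

At an internal node, write $\theta=\theta_h$ and $\theta'=\theta_{h+1}=(1-\kappa)\theta$. The definition of $w_{I_2}$ gives $\Phi_{\theta'}(I)=\Phi_{\theta'}(I_1)+\Phi_{\theta'}(I_2)$. By induction,
$$W(I)\ge\Phi_{\theta'}(I)-2\theta'.$$
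Put $Y:=(X_I-W(I))/\theta-1$. Outside $B_I$ we have $X_I\le W(I)+3\alpha$, so $Y\le-1/2$. On $B_I$, Hölder's inequality and (E5) give
$$\mathbb E_{w_I}\big[e^Y\mathbb 1_{B_I}\big]\le w_I(B_I)^\kappa\exp\Big(\frac{\Phi_{\theta'}(I)-W(I)}{\theta}-1\Big)\le eK^{-\kappa/4}=\frac e8.$$
Thus $\mathbb E_{w_I}e^Y\le e^{-1/2}+e/8<1$, which proves (4).

At the root, $\Phi_{\theta_0}\ge\widehat V_T(p^\star)-\theta_0\log K$. With (E1) and (E3), this gives $M_T\ge V_T(p^\star)-O(\ell\alpha)$.

**Step 5. [Wrap up]** The panel contains at most a $1/K$ fraction of the markets. So the conditional expected reward per market in round $t$ is at least
$$\mu_t-\sum_{J\text{ active}}2\rho|J|(\mu_t-\mu_t^J)-1/K.$$
By Steps 2–4, the expected total reward per market is at least $V_T(p^\star)-O(\ell\alpha)$. The failure event of Step 1 contributes only $O(1)$. By (1), the best fixed action earns at most $V_T(p^\star)+\Delta$ per market. Multiplying the difference by $2n$ proves the proposition. ∎

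### 3.3 Lower bound for monotonic demands

**Theorem 2.** If $C\log T\le n\le\exp(cT^{4/29})$, every algorithm has regret $\Omega(nT^{3/4}/\log^{3/16}n)$ in some stationary environment with independent markets that satisfies Assumption 2.

For $n\le C\log T$, the $\Omega((nT)^{3/4})$ bound of [HVK24] is already $\widetilde\Omega(nT^{3/4})$. So Theorem 1 is tight for all $2\le n\le\exp(cT^{4/29})$.

**Setting and notation.** For an integer $1\le m\le\lceil T^{1/13}\rceil$, we now put
$$k:=\lfloor(T/2m)^{1/4}\rfloor,\quad K:=mk,\quad N:=\lfloor k^3/m\rfloor,\quad\delta:=\frac1{512k},\quad\epsilon:=\frac1{512K}.$$
Cut the costs $[\frac18,\frac14]$ into $k$ equal cells $A_a$, and also into $K$ equal cells $A'_v$. Cut the prices $[\frac12,\frac58]$ into $k$ equal cells $P_j$. Cut the middle half of each $P_j$ into $m$ equal cells, which gives fine cells $P'_1,\dots,P'_K$. Let $T_u$ count the rounds with a price in $P'_u$.

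For an interval $A$, let $\psi_A$ be the trapezoid function that is $0$ outside $A$ and $1$ on its middle half.

Suppose that $g(c,p)$ vanishes outside the square $[\frac18,\frac14]\times[\frac12,\frac58]$, satisfies $|g|\le1/512$, and is $\frac18$-Lipschitz in each variable. A market with *profile* $g$ has demand $\mathbb 1[U\le\bar d(c,p)]$, where $U$ is a fresh uniform variable and
$$\bar d(c,p):=\min\{1,(c+g(c,p))/p\},\qquad\bar d(c,0):=1.$$
This satisfies Assumption 2, because $c+g$ increases in $c$ and $p\,\partial_pg\le5/64<c+g$ on the square. The expected profit is at most $g$, with equality on the square. On the square we also have $\bar d\in[0.19,0.51]$. Hence two profiles that differ by $h$ at the chosen action give observations with KL divergence at most $30h^2$.

**Toll markets.** The first $\lfloor n/2\rfloor$ markets have profiles
$$g_i(c,p):=\delta\sum_j\psi_{A_{a_{ij}}}(c)\,\psi_{P_j}(p),$$
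with independent uniform $a_{ij}\in[k]$. Each can earn its maximum profit $\delta$ at every price in a fine cell.

**Signal markets.** The remaining markets are independent of the toll markets. We specify them in random stationary environments $\mathcal E_0,\dots,\mathcal E_K$, with laws of play $\mathbb P_0,\dots,\mathbb P_K$. Let $G(p)$ be their largest total expected profit at price $p$. We require two properties.

- **(H1)** For every algorithm and every $u$, $\mathbb P_0(T_u\ge N)\ge\mathbb P_u(T_u\ge N)-1/8$.
- **(H2)** In $\mathcal E_0$, $G$ is maximized at the midpoint of a fine cell. In $\mathcal E_u$, with probability at least $7/8$, the value of $G$ at the midpoint of $P'_u$ exceeds all its values outside $P'_u$ by at least $n\epsilon/20$.

**Lemma 3.5.** If $n\ge2$ and (H1) and (H2) hold, every algorithm has regret $\Omega(nk^3)$ in some realization of these environments.

*Proof.* In a stationary environment, each round contributes nonnegative regret. We may assume that the regret is always at most $n\epsilon T/160$, since this quantity is $\Omega(nk^3)$.

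In $\mathcal E_u$, the event in (H2) together with $T_u<N\le T/2$ forces regret at least $n\epsilon T/40$. So $\mathbb P_u(T_u\ge N)\ge5/8$. By (H1), $\mathbb P_0(T_u\ge N)\ge1/2$ for every $u$.

Now work in $\mathcal E_0$. Fix a toll market $i$ and a cell $P_j$, and let $N':=mN\in[k^3/2,k^3]$. Consider the first $N'$ rounds with a price in $P_j$, or all such rounds if there are fewer. Their expected number is at least
$$\sum_{P'_u\subset P_j}\mathbb E_0\min(T_u,N)\ge N'/2.$$
Let $H_a$ count those with $c_{t,i}\in A_a$. Let $\mathbb E_\emptyset$ refer to the environment in which the bump of market $i$ over $P_j$ is removed. Pinsker's inequality, applied to the play stopped after these rounds, gives
$$\mathbb E_0[H_a\mid a_{ij}=a]\le\mathbb E_\emptyset H_a+N'\sqrt{15\delta^2\,\mathbb E_\emptyset H_a}.$$
Since $\sum_aH_a\le N'$, averaging over $a$ yields
$$\mathbb E_0H_{a_{ij}}\le N'\big(1/k+\sqrt{15\delta^2N'/k}\big)\le N'/8.$$
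So market $i$ misses its bump in at least $3N'/8$ of these rounds in expectation. By (H2), a single action is optimal for the toll markets and the signal markets together, so each miss adds at least $\delta$ to the regret. Summing over $i$ and $j$ gives $\Omega(nk\delta N')=\Omega(nk^3)$. ∎

To construct the signal markets, consider an unknown $b\in\{0,1\}^K$. A *weak query* chooses a coordinate $v$ and two Bernoulli laws $Q_0,Q_1$ with parameters in $(0,1)$ and $\mathrm{KL}(Q_0\|Q_1)\le30\epsilon^2$. It returns a sample from $Q_{b_v}$.

**Lemma 3.6.** Let $D$ be a positive integer with $96D^2\le K$. There are distributions $\nu_0,\nu_1$ on $\{0,1\}^K$ such that:

1. $\nu_1(b\ne0)\ge\nu_0(b\ne0)+1/5$.
2. No adaptive algorithm making at most $K^3/D$ weak queries distinguishes them with advantage greater than $e^{-D}$.

**Proof of Theorem 2.** Take $D:=\lceil\log(8n)\rceil$ and $m:=\lceil D^{1/4}\rceil$. Then $K=\Theta(T^{1/4}D^{3/16})$, so $96D^2\le K$ for small $c$. Also $N\le K^3/D$. Give signal market $i$ the profile
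$$g_i(c,p):=\epsilon\sum_{u,v}b^{iu}_v\,\psi_{A'_v}(c)\,\psi_{P'_u}(p),$$
with independent vectors $b^{iu}$. In $\mathcal E_0$, all of them have law $\nu_0$. In $\mathcal E_u$, those with index $u$ have law $\nu_1$ instead.

The maximum of $G$ on $P'_u$ is $\epsilon\,\#\{i:b^{iu}\ne0\}$, attained at the midpoint. Outside the fine cells, $G\le0$. Since $n\ge C\log T$, Hoeffding's inequality and a union bound over the cells give (H2).

For (H1), change the law of $b^{iu}$ one market at a time. The event $T_u\ge N$ is determined after fewer than $N$ weak queries to $b^{iu}$, and everything else can be simulated. So its probability changes by at most $ne^{-D}\le1/8$ in total.

Lemma 3.5 now gives regret $\Omega(n(T/m)^{3/4})$. ∎

## 4 Targeted marketing in the large-market limit

### 4.1 Algorithm and regret upper bound for monotonic curves

A monotone row is a mixture of step functions, and the mixing weights are affine in the row. This allows a probe to imitate full information about costs.

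**Theorem 3.** Under Assumption 2, if $n\ge\exp(T^{2/3})$, there is an algorithm with $R_T=O(nT^{9/13}\log^4T)$.

*Proof.* For a monotone row $y_j$, let $\pi_j$ be the probability measure on $\mathcal C_K\cup\{\infty\}$ whose distribution function on $\mathcal C_K$ is $y_j(c)+c/2$.

Draw the costs $\gamma_j$ independently and uniformly. Let $\widehat\pi_j$ be the signed measure of total mass one whose distribution function on $\mathcal C_K$ is $Kb_j\mathbb 1[\gamma_j=c]+c/2$. The measures $\widehat\pi_j$ are independent, with $\mathbb E\widehat\pi_j=\pi_j$ and $\|\widehat\pi_j\|_1\le2K+1$. Output
$$Z:=\sum_{\vartheta_1,\dots,\vartheta_N}\ \prod_j\widehat\pi_j(\vartheta_j)\cdot\max_{c\in\mathcal C_K}\Big(\frac1N\sum_j\mathbb 1[\vartheta_j\le c]-\frac c2\Big).$$
Then $|Z|\le Z_*:=(2K+1)^N$, and $\mathbb EZ$ is the expectation of the displayed maximum for independent $\vartheta_j\sim\pi_j$. By Hoeffding's inequality, this is within $C\sqrt{\ell/N}=O(\sqrt\ell/K)$ of $\max_c\frac1N\sum_jy_j(c)$. So the probe is valid for monotone rows.

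Let $m$ be the largest power of two with $m^{13}\le T$. Then $N=O(T^{8/13})$, so $n\ge(TZ_*)^{20}$. Proposition 3.3 gives the bound. ∎

### 4.2 Lower bound for monotonic curves

**Theorem 4.** For every $n\ge2$, every algorithm has regret $\Omega(nT^{9/13})$ in some stationary environment satisfying Assumption 2.

*Proof.* Use the construction of Section 3.3 with $m:=\lceil T^{1/13}\rceil$. Then $k\le m^3$ and $N\le K^2$.

The signal markets share one pricing instance of the kind used in [KL03]. Whatever their costs, they all have the same demand
$$\mathbb 1\big[U_t\le(\tfrac14+g(p))/p\big],$$
with a single uniform variable $U_t$ per round. Here $g=0$ in $\mathcal E_0$ and $g=\epsilon\psi_{P'_u}$ in $\mathcal E_u$.

Property (H2) holds because $G(p)=\lceil n/2\rceil\min\{p,\frac14+g(p)\}$. Up to the $N$-th play of $P'_u$, the KL divergence between $\mathbb P_0$ and $\mathbb P_u$ is at most $30\epsilon^2N\le1/8000$. Pinsker's inequality gives (H1). Lemma 3.5 gives regret $\Omega(nk^3)=\Omega(nT^{9/13})$. ∎

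## 5 Variations of the targeted marketing problem

**1. Personalized prices.** Suppose that the firm and the comparator may both price each market separately. Draw each market independently from a hard prior for the one-market problem. The other markets are then uninformative, so the one-market bound of [HVK24] gives regret $\Omega(nT^{3/4})$ for every $n$.

**2. Adaptive adversaries.** Suppose that $D_t$ may depend on past actions and demands. Regret is measured against the fixed action with the largest expected total profit on the resulting sequence.

**Theorem 5.** For every $n$, an adaptive adversary can force regret $\Omega(nT^{3/4})$, even with monotonic curves in every round.

*Proof.* Use the cells of Section 3.3 with $m=1$, $K=k=\lceil(2T)^{1/4}\rceil$ and $\epsilon=1/(512K)$. Draw independent uniform $v_{iu}\in[K]$. Let $\pi_{t,iu}$ be the posterior of $v_{iu}$ given the actions and demands before round $t$. In round $t$, use the profiles
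$$g_{t,i}(c,p):=\epsilon\sum_{u,v}\big(\mathbb 1[v=v_{iu}]-\pi_{t,iu}(v)\big)\psi_{A'_v}(c)\,\psi_{P'_u}(p).$$
These have conditional mean zero, so the firm's expected profit is at most zero.

Choose $u$ with $\mathbb ET_u\le T/K$, so that $\mathbb P(T_u\le K^3)\ge1/2$. Fix $i$ and $t$. The statistics $\pi_{t,iu}(v)\mathbb 1[T_u\le K^3]$ sum to at most one over $v$, and they use at most $K^3$ observations from cell $u$.

Compare with the process in which the term $\mathbb 1[v=v_{iu}]$ is removed for this market and cell, keeping $\pi$ the same function of the history. Pinsker's inequality, averaged as in Lemma 3.5, gives
$$\mathbb E\big[\pi_{t,iu}(v_{iu})\mathbb 1[T_u\le K^3]\big]\le1/K+\sqrt{15\epsilon^2K^2}\le1/4.$$
Hence $\mathbb E[1-\pi_{t,iu}(v_{iu})]\ge1/4$. Playing the midpoints of $P'_u$ and $A'_{v_{iu}}$ therefore earns at least $n\epsilon T/4$ in expectation. So some realization of the hidden indices gives regret $\Omega(nT^{3/4})$. ∎

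## 6 Conclusion

A common price lets unrelated markets share the work of learning. The saving is a factor $\log^{3/16}n$, and for monotonic curves the regret per market eventually falls to $T^{9/13}$.

Two questions remain open. We have not determined the rate for monotonic curves when $\log n$ lies between $T^{4/29}$ and $T^{2/3}$. With arbitrary correlated noise, we have shown only that the limiting exponent lies in $[9/13,\,21/29]$.

## References

- [ABL14] J.-Y. Audibert, S. Bubeck, G. Lugosi. Regret in online combinatorial optimization. *Math. Oper. Res.*, 2014.
- [AC16] P. Auer, C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*, 2016.
- [AFKKST26] H. Asi, V. Feldman, S. Kale, T. Koren, M. Singhal, K. Talwar. A few experts suffice: Near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113.
- [BDHN17] S. Bubeck, N. Devanur, Z. Huang, R. Niazadeh. Online auctions and multi-scale online learning. *EC*, 2017.
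- [BH13] F. Brandão, A. Harrow. Quantum de Finetti theorems under local measurements with applications. *STOC*, 2013.
- [BW17] A. Bogdanov, C. Williamson. Approximate bounded indistinguishability. *ICALP*, 2017.
- [CL11] T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- [HV19] X. Huang, E. Viola. Approximate degree-weight and indistinguishability. ECCC TR19-085.
- [HVK24] J. S. Huh, E. Vitercik, K. Kandasamy. Bandit profit-maximization for targeted marketing. arXiv:2403.01361.
- [HW01] M. Herbster, M. Warmuth. Tracking the best linear predictor. *JMLR*, 2001.
- [KL03] R. Kleinberg, T. Leighton. The value of knowing a demand curve. *FOCS*, 2003.
- [KVB20] W. Kong, G. Valiant, E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. arXiv:1912.06111.
- [LKPMB23] J. Lee, W. Kong, A. Pacchiano, V. Muthukumar, E. Brunskill. Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451.
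- [LNS99] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
- [M26] A. Meisami. Optimal-value estimation in linear bandits: Geometry, randomization, and adaptivity. arXiv:2612.11476.
- [N15] G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.
- [OSW16] A. Orlitsky, A. T. Suresh, Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.
- [PZ23] B. Peng, F. Zhang. Online prediction in sub-linear space. *SODA*, 2023.
- [RT12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

## A Proofs omitted from Section 3

Symbols introduced in each subsection are local to it.

### A.1 Proof of Lemma 3.1

Let $\mathcal X$ consist of the arrays $x_i(a,c)\ge T^{-4}$ for which $q(a):=\sum_cx_i(a,c)$ does not depend on $i$ and $\sum_aq(a)=1$. From $x\in\mathcal X$, the learner draws $a\sim q$ and then $c_i\sim x_i(a,\cdot)/q(a)$. Write
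$$\langle x,z\rangle:=\frac1n\sum_{i,a,c}xz,\qquad D(u,x):=\frac1n\sum_{i,a,c}\lambda_a\Big(u\log\frac ux-u+x\Big).$$
The mean losses are $z_{t,i}(a,c):=1-\mathbb E_{p\sim a}r_{t,i}(c,p)$. Estimate them by
$$\hat z_{t,i}(a,c):=\frac{(1-\text{realized reward in market }i)\,\mathbb 1[\text{trained},\,a_t=a,\,c_{t,i}=c]}{\pi x_{t,i}(a,c)+1/\lambda_a}\in[0,\lambda_a].$$
Update by $x_{t+1}:=\arg\min_{x\in\mathcal X}\{\langle x,\hat z_t\rangle+D(x,x_t)\}$.

Let $e$ be the indicator array of a slot $a$ and one cost per market. Its *smoothing* is $u:=(1-T^{-2})e+T^{-2}\bar x\in\mathcal X$, where $\bar x$ chooses a uniform slot and uniform costs. Let $x_1$ be such a smoothing for a slot of smallest scale.

For nonnegative losses, the standard entropic mirror descent inequality is
$$Y_t-\langle u,\hat z_t\rangle\le D(u,x_t)-D(u,x_{t+1}),\qquad Y_t:=\big\langle x_t,\ \hat z_t-\hat z_t^2/(2\lambda)\big\rangle.\tag{5}$$
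On $I_j$, apply it to the smoothing of the array $e_j$ that attains $U_{I_j}(a_j)$. Smoothing increases $\sum_t\langle e_j,\hat z_t\rangle$ by at most $1$ in total. Three terms remain to be bounded.

*The divergences.* For a smoothing $u$ at slot $a$ and any $x\in\mathcal X$,
$$D(u,x)=\sum_{a'}\lambda_{a'}q(a')+O(\ell\lambda_a).$$
The first term does not depend on $u$, so it telescopes across the intervals $I_j$. It lies in $[0,\max_a\lambda_a]$, and it is at most $\min_a\lambda_a+1$ at $x_1$.

*The learner's loss.* We have $0\le Y_t\le1/\pi$. Using $x\hat z\le1/\pi$ and $\mathbb E_t\hat z=z\,\pi x/(\pi x+1/\lambda)$, we get
$$1-\mu_t-\frac2\pi\sum_a\frac{|\mathcal C(a)|}{\lambda_a}\le\mathbb E_tY_t\le1.$$
Thus $\mathbb E_te^{-\eta Y_t}\le\exp(-\eta\,\mathbb E_tY_t+\eta^2/(2\pi))$ for $\eta>0$. With probability $1-T^{-3}$, it follows that $\sum_IY_t\ge\sum_I\mathbb E_tY_t-C\sqrt{T\ell/\pi}$ for all intervals $I$.

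*The comparator's loss.* The inequality $v/(1+v)\le\log(1+v)$ gives $\mathbb E_te^{\hat z/\lambda_a}\le1+z/\lambda_a$ in each coordinate. Define
$$\Xi_i:=\max_{I,a,c}\ \sum_{t\in I}\big(\hat z_{t,i}(a,c)-z_{t,i}(a,c)\big)/\lambda_a.$$
Then $\mathbb Ee^{\Xi_i}\le T^3$. By Jensen's and Markov's inequalities, $\frac1n\sum_i\Xi_i\le6\log T$ with probability $1-T^{-3}$. On this event,
$$\sum_{t\in I_j}\langle e_j,\hat z_t\rangle\le|I_j|-U_{I_j}(a_j)+6\lambda_{a_j}\log T.$$

Substituting these three bounds into the sum of (5) proves the lemma. ∎

### A.2 Proof of Lemma 3.2

Replace each bit by a fair coin with probability $1/2$. This maps $y$ to $\frac14+\frac y2$, which we undo in the output. So we may assume that all entries lie in $[\frac14,\frac34]$.

Put $L:=m^4\le\sqrt K$, so that $N\ge K^3/(2L)$. For a large constant $C_1$, and then a small constant $c_1$, set
$$h:=K/L,\quad A:=32K,\quad D:=22\ell^2A/h,\quad B:=\lfloor c_1K^2/\ell^5\rfloor,\quad G:=C_1\ell^2B(D+h).$$
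Since $D=704\ell^2L\le704\ell^2h$, choosing $c_1$ small makes $G\ell/N$ as small a constant as we wish. In particular, $B(D+h)\le N$.

**The probe.** Define
$$f(u):=\Big(\frac{\sin\sqrt{Au}}{\sqrt{Au}}\Big)^{\ell}=\sum_{j\ge0}f_ju^j.$$
We have $f(u)=\mathbb E\cos(S\sqrt{Au})$, where $S$ is a sum of $\ell$ independent uniform variables on $[-1,1]$. Hence $|f_j|\le(\ell^2A)^j/(2j)!$.

Draw a uniform threshold $\vartheta\in[0,1]$. Assign uniformly random disjoint sets of $B$ rows to $D+h$ tests. Each test plays one independent uniform cost on all of its rows, and unassigned rows get uniform costs. Let $U_j$ indicate that the average bit of test $j$ is at least $\vartheta$. Output $1-Y$, where
$$Y:=\Big(\sum_{j=0}^Df_jU_1\cdots U_j\Big)\prod_{j=D+1}^{D+h}(1-U_j).$$
Then $|Y|\le e^{D\ell}$, which gives the stated $Z_*$.

Fix $\vartheta$. If every row equals $x$, then $\mathbb EY=\Psi(x):=F(u(x))$, where
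$$F(u):=(1-u)^h\sum_{j\le D}f_ju^j,\qquad u(x):=\frac1K\sum_c\phi(x_c),\qquad\phi(z):=\mathbb P(\mathrm{Bin}(B,z)\ge\vartheta B).$$
These are polynomials, so they extend to complex arguments.

For general rows, let $x:=\frac1N\sum_jy_j$ and $x^\star:=\max_cx_c$. Define
$$(a,\tau):=\begin{cases}(1,\ C/K)&\text{if }\vartheta\ge x^\star+\sqrt{\ell/B},\\(0,\ C/K)&\text{if }\vartheta\le x^\star-\sqrt{\ell/B},\\(0,\ C)&\text{otherwise.}\end{cases}$$
We will show that $|\mathbb E[Y\mid\vartheta]-a|\le2\tau$. Integrating over $\vartheta$ then gives
$$|\mathbb E(1-Y)-x^\star|=O\big(\sqrt{\ell/B}+1/K\big)=O(\ell^3/K),$$
as required.

**Step 1. [Growth in complex directions]** We claim that for all $w\in\mathbb C^K$, with $r:=\|w\|_\infty$,
$$|\Psi(x+w)-a|\le\tau e^{Gr^2}.\tag{6}$$
Let $r_0:=c_0/\sqrt{B\ell}$ for a small absolute constant $c_0$.

First let $r\ge r_0$. Since $x_c\in[\frac14,\frac34]$, we have $|x_c+w_c|+|1-x_c-w_c|\le1+4r^2$. Expanding $\Psi$ over the outcomes of the bits gives
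$$|\Psi(x+w)|\le\exp\big(D\ell+4B(D+h)r^2\big).$$
Since $D\ell\le c_0^{-2}DB\ell^2r^2$, this implies (6) for large $C_1$.

Now let $r<r_0$. For independent $\mathrm{Ber}(x_c)$ bits $b_1,\dots,b_B$ with test outcome $U$, we have $\phi(x_c+w_c)=\mathbb E[U\Lambda]$, where
$$\Lambda:=\prod_l(1+w_c\chi_l),\qquad\chi_l:=\frac{b_l-x_c}{x_c(1-x_c)}.$$
The $\chi_l$ are centered and bounded by $4$. Also, $|\log\Lambda|\le r|\sum_l\chi_l|+16Br^2$ and $|\Lambda-1|\le|\log\Lambda|e^{|\log\Lambda|}$. Cauchy–Schwarz and sub-Gaussian moment bounds therefore give $\|\Lambda-1\|_\ell\le Cr\sqrt{B\ell}$.

Write $u=u(x)$ and $u'=u(x+w)$. By Hölder's and Jensen's inequalities,
$$|u'-u|\le Cr\sqrt{B\ell}\;u^{1-1/\ell}\le\sigma\max(u,K^{-4}),\qquad\sigma:=eCr\sqrt{B\ell}\le\tfrac12.$$

If $u\le K^{-4}$, then $|u'|\le2K^{-4}$, so $|F(u')-1|\le C/K$.

If $u>K^{-4}$, then $u/2\le|u'|\le2u$, $|1-u'|\le1-u/2$, and $|\operatorname{Im}\sqrt{u'}|\le\sigma\sqrt u$. Using $|\sin z/z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$, we get
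$$|f(u')(1-u')^h|\le\min\{1,(Au/2)^{-\ell/2}\}\,e^{\ell\sigma\sqrt{Au}-hu/2}\le\min\{1,(Au/2)^{-\ell/2}\}\,e^{D\sigma^2}.$$
Here $D\sigma^2\le Gr^2$. Truncating $f$ at degree $D$ changes the left side by at most
$$\sum_{j>D}\frac{(2\ell^2Au)^j}{(2j)!}e^{-hu/2}\le\sum_{j>D}\frac{(4\ell^2A/h)^j}{j!}\le2^{-D}.$$

By Hoeffding's inequality, $u\le K^{-4}$ in the first case of the definition of $(a,\tau)$. In the second case, $u\ge1/(2K)$, so $(Au/2)^{-\ell/2}\le1/K$. The bounds above therefore prove (6) in all three cases.

**Step 2. [Unequal rows]** Write $\Psi(x+w)=\sum_q\Psi_q[w,\dots,w]$ with symmetric $q$-linear forms $\Psi_q$. For $q\ge1$, Cauchy's estimate at radius $\sqrt{q/G}$ and (6) give
$$|\Psi_q[w,\dots,w]|\le\tau e^q(G/q)^{q/2}\|w\|_\infty^q.$$
The function $\mathbb E[Y\mid\vartheta]$ is symmetric in the rows, affine in each row, and equal to $\Psi$ when the rows coincide. With $\xi_j:=y_j-x$, it is therefore
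$$\Psi(x)+\sum_{q=1}^N\frac{(N-q)!}{N!}\sum_{j_1,\dots,j_q\text{ distinct}}\Psi_q[\xi_{j_1},\dots,\xi_{j_q}].$$

Let $\zeta_j:=2e^{\mathrm i\varphi_j}$, where the $\varphi_j$ are independent with density $(1+\cos\varphi)/2\pi$ on $[0,2\pi]$. Then $\mathbb E\zeta_j=1$, and $\mathbb E\zeta_j^l=0$ for every $l\ge2$. So the inner sum equals $\mathbb E\Psi_q[W,\dots,W]$, where
$$W:=\sum_j\zeta_j\xi_j=\sum_j(\zeta_j-1)\xi_j.$$
Each coordinate of $W$ is a sum of independent, centered, bounded terms. Hence $\mathbb E\|W\|_\infty^q\le(CqN\ell)^{q/2}$. Since $N!/(N-q)!\ge(N/e)^q$, we conclude that
$$|\mathbb E[Y\mid\vartheta]-a|\le\tau+\tau\sum_{q\ge1}\big(e^2\sqrt{CG\ell/N}\big)^q\le2\tau.\qquad∎$$

### A.3 Proof of Lemma 3.4

Under Assumption 1, the noise in one market may depend on the costs in the others. We first show that a small random set of markets cannot detect this.

**Lemma A.1.** Let $c$ be uniform on $\mathcal C_K^{n'}$, and let $b\in\{0,1\}^{n'}$ satisfy $\mathbb E[b_i\mid c]=r_i(c_i)$. Let $S$ be an independent list of $\sigma\ge1$ independent uniform indices, and put $\eta:=2\sigma\sqrt\ell\,(n')^{-1/4}$. There are random rows $(y_i)_{i\le n'}$ such that:

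1. $\frac1{n'}\sum_i\max_c|\mathbb Ey_i(c)-r_i(c)|\le K\eta$.
2. The law of $(S,c_S,b_S)$ is within total variation $\eta$ of the following law. Draw the rows, the list $S$, and $\sigma$ uniform costs independently. Then draw independent bits whose means are the corresponding entries of the rows.

*Proof.* Let $X_i:=(c_i,b_i)$. Draw independent uniform indices $i_1,i_2,\dots$, and put $\omega_j:=(i_1,X_{i_1},\dots,i_j,X_{i_j})$. The conditional entropies $h_j:=\mathrm H(X_{i_{j+1}}\mid i_{j+1},\omega_j)$ are non-increasing and lie in $[0,\ell]$. With $J:=\lceil\sqrt{n'}\rceil$, some $j\le\sigma J$ therefore has $h_j-h_{j+\sigma}\le\ell/J$.

Set $\omega:=\omega_j$ and $y_i(c):=\mathbb E[b_i\mid\omega,c_i=c]$, chosen arbitrarily where undefined. Since the $c_i$ are independent,
$$\iota:=\frac1{n'}\sum_i\mathrm I(c_i;\omega)\le\frac{\mathrm I(c;\omega)}{n'}\le\frac{\sigma J\ell}{n'}.$$
Since $r_i(c)=\mathbb E[y_i(c)\mid c_i=c]$, Pinsker's inequality bounds the quantity in item 1 by $K\sqrt{\iota/2}\le K\eta$.

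Given $(\omega,S)$, the entropy of $X_S$ is $\sum_{l<\sigma}h_{j+l}$. Its cross-entropy against the product law in item 2 is $\sigma(h_j+\iota)$. So the KL divergence is at most $\sigma\ell/J+\sigma\iota\le\eta^2$, and item 2 follows from Pinsker's inequality. ∎

**An ideal process.** The total number of group members is at most $2T^2Z_*^2$, and $n'\ge T^{19}Z_*^{20}$. So $\eta\le T^{-2}$ for any list of members, and all members are distinct except with probability at most $T^{-2}$.

Define an ideal process by changing only the measurement rounds. Given the round, the price, the panel and the costs outside it, apply Lemma A.1 to the panel's randomly rounded rewards, with $\sigma$ the number of members about to record a bit. Draw the rows $y_i$, and generate those members' bits from them. Under Assumption 2, use the realized reward curves as the rows instead; no approximation is then needed.

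In the ideal process, a group has no effect on the play before its checkpoint. So in each measurement round, the identities and current costs of the recording members are independent, uniform, and independent of the data to which Lemma A.1 is applied.

Couple the two processes one round at a time. By item 2, averaged under the ideal process, the total variation between them is at most $T\eta+T^{-2}=O(1/T)$. It suffices to analyze the ideal process.

**Concentration.** By (2) and a Chernoff bound, each price has at most $N$ measurement rounds, except with probability $T^{-3}$. Fix a pair $(p,t)$ whose estimate is computed. Let $S_i(c)$ be $1/\rho$ times the sum of the entries $y_i(c)$ over the measurement rounds at $p$ up to time $t$. We bound three errors.

1. Given the panel and the rows, the outputs of the group's probes are independent and identically distributed. Missing bits correspond to zero rows. Validity of the probe, Hoeffding's inequality, and $N/\rho\le3T$ give
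$$\Big|\widehat V_t(p)-\frac1{n'}\sum_i\max_cS_i(c)\Big|\le C\ell^3\Delta$$
except with probability $T^{-4}$.

2. The difference $S_i(c)-\sum_{\tau\le t}r_{\tau,i}(c,p)$, stopped when $p$ is killed, is a martingale plus a bias. By item 1 of Lemma A.1, the panel average of the largest bias over $c$ is at most $1$. The martingale has increments and conditional variances at most $1/\rho$. Freedman's inequality bounds it by $C\sqrt{T\ell/\rho}=O(\sqrt\ell\,\Delta)$ for all $c$, except with probability $T^{-10}$ for each $i$. It is always at most $T^2$ in absolute value. By Markov's inequality, the exceptional markets add at most $1$ to the panel average, except with probability $T^{-8}$.

3. By Hoeffding's inequality for sampling without replacement, the panel average of $\max_c\sum_{\tau\le t}r_{\tau,i}(c,p)$ is within $1$ of $V_t(p)$, except with probability $T^{-4}$.

A union bound over the $K^2$ pairs $(p,t)$ finishes the proof. ∎

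### A.4 Proof of Lemma 3.6

**The priors.** Let $\bar x:=3D^2/K\le1/32$. No polynomial of degree at most $D$ is within $1/10$ of $(1-x)^K$ on $[0,\bar x]$. Such a polynomial would drop by at least $1-1/e-1/5>0.43$ on $[0,1/K]$. But Markov's inequality for polynomials bounds its derivative by $1.2D^2/\bar x=0.4K$.

We use the standard duality between approximation and moment matching [LNS99, CL11]. If a continuous function on an interval has uniform distance $E$ from the polynomials of degree at most $D$, then there are two probability measures with the same first $D$ moments whose integrals of the function differ by $2E$.

This gives measures $\pi_0,\pi_1$ on $[0,\bar x]$ with the same first $D$ moments and
$$\int(1-x)^K\,d(\pi_0-\pi_1)\ge1/5.$$
Let $\nu_j$ draw $x\sim\pi_j$ and then $b\sim\mathrm{Ber}(x)^{\otimes K}$. This proves item 1.

**Indistinguishability.** Let $A(x)$ be the algorithm's acceptance probability when $b\sim\mathrm{Ber}(x)^{\otimes K}$. Let $\Lambda_v$ be the likelihood ratio of the answers on coordinate $v$, for $b_v=1$ against $b_v=0$. Then
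$$A(x)=\mathbb E_{b=0}\Big[\mathbb 1_{\rm accept}\prod_v\big(1+x(\Lambda_v-1)\big)\Big].$$
We bound this polynomial for complex $|x|\le1/8$, using the potential
$$\Phi(\Lambda):=1+(\operatorname{Re}x)(\Lambda-1)+6|x|(\Lambda-1-\log\Lambda).$$
For complex $z$, we have $|1+z|\le1+\operatorname{Re}z+\min(|z|^2/2,\,2|z|)$. Treating $\Lambda\le5$ and $\Lambda\ge5$ separately gives
$$\min\big\{\tfrac12(\Lambda-1)^2,\ 2|\Lambda-1|\big\}\le6(\sqrt\Lambda-1)^2\le6(\Lambda-1-\log\Lambda).$$
Hence $|1+x(\Lambda-1)|\le\Phi(\Lambda)$. The same two cases show that $\Phi\ge1/2$.

Under $b=0$, a query to $v$ preserves the conditional mean of $\Lambda_v$ and raises that of $-\log\Lambda_v$ by at most $30\epsilon^2$. So it multiplies the conditional mean of $\prod_v\Phi(\Lambda_v)$ by at most $1+360|x|\epsilon^2$. The product starts at $1$. On the circle $|x|=4\bar x$, we obtain
$$|A(x)|\le\exp\big(1440\,\bar x\epsilon^2K^3/D\big)\le e^{D/50}.$$

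By Cauchy's estimate, the $j$-th coefficient of $A$ is at most $e^{D/50}(4\bar x)^{-j}$ in absolute value. The first $D$ moments of $\pi_0$ and $\pi_1$ agree, so the advantage is at most
$$e^{D/50}\sum_{j>D}4^{-j}\le e^{-D}.\qquad∎$$
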